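\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\EE}{\mathrm{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\fhat}{\hat f}
\newcommand{\fstar}{f^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ic}{\mathbin{\square}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{Assumption}

\title{A Decoupling Inequality for Convex Regularization and\\
Fast Learning Rate of Multiple Kernel Learning\\ under Arbitrary Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

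\begin{document}
\maketitle

\begin{abstract}
We study least squares estimation of a sum of $M$ components under convex regularization, with Multiple Kernel Learning (MKL) as the main example.
Known fast rates for many components assume that the components are not strongly correlated.
We prove a decoupling inequality that makes this assumption unnecessary.
For arbitrary convex penalties, the local Gaussian complexity of the joint problem is at most the sum of the complexities of the components, both in expectation and at the level of Laplace transforms.
The constant is one, no symmetry is required, and Royen's Gaussian correlation inequality is a limiting case.
The inequality yields a risk bound at each individual truth, in which the stochastic error is a sum of single-component degrees of freedom and the components interact only through a deterministic vector.
For MKL with any mixed norm, we obtain Suzuki's rate without incoherence and without its $M\log(M)/n$ term.
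For $\ell_p$-MKL with $p\le2$ we obtain a faster rate for smooth truths.
Conversely, for any convex classes and sufficiently many components, the sum of the degrees of freedom is the minimax risk under the least favorable correlation, up to a universal constant.
\end{abstract}

\section{Introduction}

Multiple Kernel Learning \cite{Lanckriet} fits a sum $f=f_1+\dots+f_M$ of functions from $M$ reproducing kernel Hilbert spaces (RKHSs) and penalizes a norm of the vector of RKHS norms.
The group lasso, additive splines and additive shape-constrained regression have the same form.
In each case a single component is well understood.
The basic question is what it costs to learn many components together, because the answer determines how each of them should be regularized.

Global bounds for MKL \cite{Cortes} hold for arbitrary kernels but are of order $1/\sqrt n$.
The localized bounds with sharp dependence on $M$ that we know of restrict the correlation between the components.
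Kloft and Blanchard \cite{KB} assume uncorrelated RKHSs.
The analyses of sparse models \cite{Meier,KY,SS,TZ} use incoherence or compatibility conditions for their fast rates.
The analysis of additive trend filtering \cite{ST} needs a similar condition to obtain a rate linear in $M$.
Suzuki \cite{Suzuki} treated arbitrary mixed norms and inhomogeneous complexities, and observed that for a dense truth MKL is as hard as $M$ single kernel problems.
That bound carries the factor $1/\kappa_M$, where $\kappa_M$ is the best constant in $\|\sum_m f_m\|^2\ge\kappa_M\sum_m\|f_m\|^2$.
It also contains a term $M\log(M)/n$, whose improvement was left open.
Note that $\kappa_M=0$ as soon as two RKHSs share a nonzero function, which is common when the kernels act on the same input.

These conditions have a common origin.
The proofs bound the noise one component at a time, while the loss controls only the sum of the components.
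In this paper we compare the joint problem with the single-component problems directly. Our results are as follows.
\begin{itemize}
\item The local complexity is subadditive over arbitrary convex penalties, with constant one, and so is a one-parameter family of exponential versions of it (Theorem \ref{th:main}).
\item Since the penalties need not be symmetric, they can be tilted toward the truth. This gives a pointwise oracle inequality with no condition on the design (Theorem \ref{th:oracle}). When incoherence does hold, $1/\kappa_M$ multiplies only a bias term (Corollary \ref{cor:kappa}).
\item For mixed-norm MKL we remove $\kappa_M$ and the term $M\log(M)/n$. For smooth truths we improve the order $n^{-1/(1+s)}$ of $\ell_p$-MKL to $n^{-2/(2+s)}$ (Theorem \ref{th:mkl}).
\item With enough components, no estimator improves on the sum of the complexities by more than a constant factor under the worst correlation. This holds for all convex classes, including those on which least squares is far from optimal for one component (Theorem \ref{th:minimax}).
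\end{itemize}

For quadratic penalties, the expectation form of Theorem \ref{th:main} is the classical subadditivity of the effective dimension, a case of Rotfel'd's trace inequality.
It corresponds to the practice of adding the degrees of freedom of linear smoothers \cite{BHT}.
Our proof lifts this matrix inequality to all convex functions by a parabolic maximum principle.
Legendre transforms of heat flows are familiar from martingale optimal transport \cite{BBHK}, which suggested the construction together with the martingale representation of entropy in \cite{EM}.
On the probabilistic side, the closest results are the Gaussian correlation inequality \cite{Royen} and its extensions to centered sets \cite{NT}, to Minkowski sums \cite{MNT}, and to entropic and tilted forms \cite{Minorants}.
Those concern probabilities and entropies, whereas ours concerns the optimal value of a regularized least squares problem.
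We do not use them in the proofs.

\section{Preliminary}

\subsection{Problem Formulation}

We observe $y_i=\fstar(x_i)+\epsilon_i$ for $i=1,\dots,n$.
We identify a function $f$ with the vector $(f(x_i))_{i=1}^n$, write $|\cdot|$ for the Euclidean norm, and put $\|f\|_n^2=|f|^2/n$.

A \emph{penalty} is a convex function $\Omega:\Real^n\to\Real\cup\{+\infty\}$ that is bounded below and not identically $+\infty$.
A convex regularizer on a function space induces a penalty by minimizing over all functions with given values at the inputs.
The estimator associated with $\Omega$ is
\begin{equation}
\fhat=\mathop{\arg\min}_{u\in\Real^n}\ \tfrac12|y-u|^2+\Omega(u).
\label{eq:est}
\end{equation}
Here $\Omega$ is replaced by its lower semicontinuous closure if necessary.
Fitting $f=\sum_mf_m$ with the regularizer $\sum_m\Omega_m(f_m)$ amounts to using the infimal convolution
\[
(\Omega_1\ic\cdots\ic\Omega_M)(u)=\inf\Big\{\sum_{m}\Omega_m(u_m)\ \Big|\ \sum_m u_m=u\Big\}.
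\]

\paragraph{Example 1: separable MKL.}
Let $\calH_m$ be an RKHS with kernel $k_m$ and Gram matrix $K_m$.
The choice $\Omega_m=\lambda\|\cdot\|_{\calH_m}^p$ gives $\ell_p$-MKL.
A mixture of $p=1$ and $p=2$ gives elasticnet-MKL.

\paragraph{Example 2: convex constraints.}
Let $\Omega_m=\iota_{F_m}$ be zero on a convex set $F_m$ and $+\infty$ outside it.
Then $\fhat$ is the least squares estimator over the closure of $F_1+\dots+F_M$.

\paragraph{Example 3: $\psi$-norm MKL.}
Let $\|\cdot\|_\psi$ be a norm on $\Real^M$ that is monotone in the absolute values of the coordinates, with dual norm $\|\cdot\|_{\psi^*}$.
Write $\|f\|_\psi=\|(\|f_m\|_{\calH_m})_{m}\|_\psi$.
The estimator of \cite{Suzuki} minimizes
\begin{equation}
\frac1n\sum_{i=1}^n\Big(y_i-\sum_{m}f_m(x_i)\Big)^2+\lambda\|f\|_\psi^2 .
\label{eq:mkl}
\end{equation}
This regularizer is not separable. It has separable lower bounds, and these will suffice.

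\subsection{Notations and Assumptions}

Throughout, $g$ is a standard Gaussian vector and $\Omega^*$ is the convex conjugate of $\Omega$.
Put $\calE_\beta[X]=\beta^{-1}\log\EE e^{\beta X}$ for $\beta\ne0$, and $\calE_0[X]=\EE X$.
For $\beta<1$ we define
\begin{equation}
Z_\Omega(v,\xi)=\sup_u\big\{\ip{\xi}{u-v}-\tfrac12|u-v|^2-\Omega(u)\big\},
\qquad
\Phi_\beta(\Omega)=\sup_{v\in\Real^n}\calE_\beta[Z_\Omega(v,g)].
\label{eq:Phi}
\end{equation}
Thus $Z_\Omega(v,g)$ is the penalized log likelihood ratio statistic at the mean $v$.
Its expectation is the offset form of the local Gaussian complexity (cf.\ \cite{Chatterjee,LRS}).
Both $Z_\Omega$ and $\Phi_\beta(\Omega)$ decrease when $\Omega$ increases, and neither changes when $\Omega$ is replaced by its closure.

For $z$ with $\Omega_m^*(z)<\infty$, we define the \emph{tilted penalty} and its \emph{degrees of freedom} by
\[
\Omega_m^z(u)=\Omega_m(u)-\ip zu+\Omega_m^*(z)\ \ge0,
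\qquad
D_m(z)=2\Phi_0(\Omega_m^z).
\]
The function $D_m$ depends on the $m$-th component alone.
For a subspace constraint it equals the dimension.
For $\Omega_m=\frac\tau2\|\cdot\|^2_{\calH_m}$ it equals $\calN_\tau(K_m)$ for every $z$, where
$\calN_\tau(A)=\tr A(A+\tau I)^{-1}$ is the effective dimension.

We allow a fixed design, in which $\Pi$ denotes the empirical distribution of the inputs.
We also allow a random design, in which the pairs $(x_i,y_i)$ are i.i.d.\ and $x_i\sim\Pi$.

\begin{Assumption}[Noise Assumption]\label{as:noise}
Given the inputs, $\EE\phi(\epsilon/\sigma)\le\EE\phi(g)$ for every convex $\phi:\Real^n\to\Real$.
\end{Assumption}
This holds for $N(0,\sigma^2I)$ noise.
It also holds, with $\sigma=L\sqrt{\pi/2}$, for independent centered noise with $|\epsilon_i|\le L$.
Indeed, such an $\epsilon_i$ is dominated in convex order by $L\,\mathrm{sign}(g_i)=\sigma\EE[g_i\mid\mathrm{sign}(g_i)]$.
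The next two assumptions are used only in Section \ref{sec:mkl}.

\begin{Assumption}[Spectral Assumption]\label{as:spec}
Each $\calH_m$ is separable and $\sup_xk_m(x,x)\le1$.
The eigenvalues of the integral operator of $k_m$ on $L_2(\Pi)$ satisfy $\mu_{\ell,m}\le c\,\ell^{-1/s_m}$, where $0<s_m\le\bar s<1$.
\end{Assumption}

\begin{Assumption}[Bounded Truth Assumption]\label{as:bdd}
We have $|\fstar|\le B$. For some $\nu>0$, both the positive and the negative part of the noise satisfy
$\EE[\min(\epsilon_i^\pm/(2B),1)^2\mid x_i]\ge\nu$.
\end{Assumption}
Assumption \ref{as:bdd} serves only to pass from the empirical norm to $L_2(\Pi)$.
For noise bounded by $L$, its second part can always be enforced:
adding independent random signs $\pm(2B+L)$ to the labels gives $\nu=1/2$ and $\sigma=\sqrt{2\pi}(B+L)$.

\section{Decoupling Inequality and Convergence Rate}
\label{sec:main}

In this section the inputs are fixed and the labels are scaled so that $\sigma=1$.
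Our main result is the following.

\begin{Theorem}\label{th:main}
For all penalties $\Omega_1,\dots,\Omega_M$ on $\Real^n$ and all $\beta\in(-\infty,1)$,
\begin{equation}
\Phi_\beta(\Omega_1\ic\cdots\ic\Omega_M)\le\sum_{m=1}^M\Phi_\beta(\Omega_m).
\label{eq:main}
\end{equation}
Equality holds if the domains of the $\Omega_m$ lie in mutually orthogonal subspaces.
For an even penalty, the supremum over $v$ in \eqref{eq:Phi} is attained at $v=0$.
\end{Theorem}
The proof is in Appendix \ref{ap:main}.
The supremum over $v$ cannot be dropped in general.
For a ray in the plane, $2\EE Z(0,g)=1/2$, while for the sum of two nearly opposite rays it is close to $3/2$.

We have $Z_\Omega(0,g)=\min_z\{\Omega^*(z)+\frac12|g-z|^2\}$, and conjugation turns $\ic$ into addition.
Taking $\Omega_m$ to be the support function of a set $C_m$ therefore gives the following.

\begin{Corollary}\label{cor:gci}
For nonempty closed convex sets $C_m=-C_m$ and all $\beta<1$,
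\[
\calE_\beta\Big[\tfrac12\dist\Big(g,\bigcap_mC_m\Big)^2\Big]\le\sum_m\calE_\beta\big[\tfrac12\dist(g,C_m)^2\big].
\]
\end{Corollary}
At $\beta=0$ this bounds the expected squared distance to an intersection by the sum of the expected squared distances.
Multiplying by $\beta$ and letting $\beta\to-\infty$ gives $P(g\in\bigcap_mC_m)\ge\prod_mP(g\in C_m)$, which is Royen's theorem.

We now apply Theorem \ref{th:main} to the tilted penalties. These are in general not symmetric even when the $\Omega_m$ are.

\begin{Theorem}\label{th:oracle}
Suppose Assumption \ref{as:noise} holds with $\sigma=1$, and let $\fstar\in\Real^n$ be arbitrary.

\noindent{\rm(a)} Let $\fhat$ be the estimator \eqref{eq:est} for any penalty $\Omega\ge\Omega_1\ic\cdots\ic\Omega_M$.
For every $f$ and every $z$ with $\sum_m\Omega^*_m(z)<\infty$,
\begin{equation}
\EE|\fhat-\fstar|^2\le|f-\fstar|^2+|z|^2+2\Big\{\Omega(f)-\ip zf+\sum_m\Omega_m^*(z)\Big\}+\sum_mD_m(z).
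\label{eq:oracle}
\end{equation}
{\rm(b)} Let $\Omega=\Omega_1\ic\cdots\ic\Omega_M$, let $\bar f$ be the fit to the noiseless data $y=\fstar$, and put $z=\fstar-\bar f$. Then
\[
\EE|\fhat-\bar f|^2\le\sum_mD_m(z).
\]
Moreover, for $0<\beta<1$ and $t>0$, with probability at least $1-e^{-t}$,
\[
|\fhat-\bar f|^2\le2\sum_m\Phi_\beta(\Omega_m^z)+2t/\beta .
\]
\end{Theorem}
The proof is in Appendix \ref{ap:oracle}.
Part (b) is a bias--variance decomposition for nonlinear additive estimators.
The correlation between the components determines the noiseless residual $z$.
Given $z$, the fluctuation around the noiseless fit is controlled by $M$ separate problems.

In part (a) the vector $z$ is free, and it plays the role of the dual certificate in a source condition (cf.\ \cite{BO}).
The choice $z=0$ is always admissible and gives a worst-case bound. Other choices adapt to the truth.
This shows what incoherence is useful for.

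\begin{Corollary}\label{cor:kappa}
In the setting of Theorem \ref{th:oracle}{\rm(b)}, suppose the domain of $\Omega_m$ lies in a subspace $\calV_m$.
Suppose also that $|\sum_mu_m|^2\ge\kappa\sum_m|u_m|^2$ for all $u_m\in\calV_m$, where $\kappa\ge0$.
If $\fstar=\sum_m\fstar_m$, then
\[
\EE|\fhat-\fstar|^2\le\sum_m\ \inf_{z\in\calV_m:\ \Omega_m^*(z)<\infty}\Big\{\frac{|z|^2}{\kappa}+2\Omega_m^z(\fstar_m)+D_m(z)\Big\},
\]
with the convention $0/0=0$.
\end{Corollary}
For $\kappa=1$ the $m$-th summand is exactly $2\Omega_m(\fstar_m)+2\EE Z_{\Omega_m}(\fstar_m,g)$, the offset complexity bound for learning $\fstar_m$ alone.
As $\kappa$ decreases, only the coefficient of $|z|^2$ grows, and the bound remains useful at $\kappa=0$.

\section{Analysis on $\psi$-norm MKL}
\label{sec:mkl}

\subsection{Convergence Rate of $\psi$-norm MKL}

Define the approximation term and the variance term by
\begin{align*}
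A(\lambda)&=\inf_f\big\{\|f-\fstar\|^2_{L_2(\Pi)}+\lambda\|f\|_\psi^2\big\},\\
V(\lambda)&=\inf_{r\in(0,\infty)^M}\Big\{\frac{\|r\|_{\psi^*}^2}{\lambda}
+\frac1n\sum_{m=1}^M(nr_m^2)^{-\frac{s_m}{1-s_m}}\,e^{-nr_m^2/5}\Big\}.
\end{align*}

\begin{Theorem}\label{th:mkl}
Suppose Assumptions \ref{as:noise} and \ref{as:spec} hold, and let $\fhat$ be a measurable minimizer of \eqref{eq:mkl}.
There is a constant $C$, depending only on $c$ and $\bar s$, such that the following hold for all $n$, $M$, $\psi$ and $\lambda>0$.

\noindent{\rm(i)} For either design, $\EE\|\fhat-\fstar\|_n^2\le A(\lambda)+C\sigma^2V(\lambda)$.

\noindent{\rm(ii)} For random design under Assumption \ref{as:bdd}, the estimator clipped to $[-B,B]$ satisfies
\[
\EE\|[\fhat]_B-\fstar\|^2_{L_2(\Pi)}\le\nu^{-1}\{A(\lambda)+2C\sigma^2V(\lambda)\}.
\]
{\rm(iii)} Let the design be fixed, let $\psi=\ell_p$ with $1\le p\le2$, and put $R=\|\fstar\|_\psi$.
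Suppose $\eta\in\Real^n$ satisfies $\frac1n\ip\eta f\le\|f\|_\psi$ for all $f$, with equality at $\fstar$. Then
\[
\EE\|\fhat-\fstar\|_n^2\le\lambda^2R^2\|\eta\|_n^2+C\sigma^2V(\lambda)+\sigma^2M/n .
\]
\end{Theorem}
The proof is in Appendix \ref{ap:mkl}.
For one kernel, the condition in (iii) is the usual smoothness condition that $\fstar/R$ is the image of $\eta$ under the integral operator.

\subsection{Homogeneous Settings}

Let $s_m=s$ for all $m$ and $\sigma=1$. Put $R=\|\fstar\|_\psi$ and $\rho=\|\mathbf 1\|_{\psi^*}R$.
The choice $nr_m^2=(M\lambda/\|\mathbf 1\|_{\psi^*}^2)^{1-s}$ gives
\[
V(\lambda)\le2M^{1-s}\|\mathbf 1\|_{\psi^*}^{2s}\lambda^{-s}/n .
\]
After optimizing $\lambda$, the bounds in (i) and (ii) are of order
\begin{equation}
M^{\frac{1-s}{1+s}}\,n^{-\frac1{1+s}}\,\rho^{\frac{2s}{1+s}}
\label{eq:rate}
\end{equation}
for all $n$ and $M$.
If $\rho\sqrt n\le M$, we can instead take $nr_m^2=5\log(eM/(\rho\sqrt n))$ and $\lambda=\|r\|_{\psi^*}/R$. This gives the order
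\begin{equation}
\rho\,\sqrt{\frac{\log(eM/(\rho\sqrt n))}{n}} .
\label{eq:global}
\end{equation}
In the setting of (iii), optimizing $\lambda$ gives the order
\begin{equation}
\big(M^{1+s-2s/p}/n\big)^{\frac2{2+s}}\,(R\|\eta\|_n)^{\frac{2s}{2+s}}+M/n .
\label{eq:smooth}
\end{equation}

\paragraph{Comparison with Existing Bounds}
The rate \eqref{eq:rate} is the leading term of the bound in \cite{Suzuki}, where it is shown to be minimax optimal for isotropic norms and large $n$.
Here it holds without incoherence, without the embedding assumption on the sup-norm, without a lower bound on $n$, and without the term $M\log(M)/n$.
Where that term used to dominate, \eqref{eq:global} matches the global bounds of \cite{Cortes} up to the logarithm.
In exchange, our $L_2(\Pi)$ statement is in expectation, concerns the clipped estimator, and uses Assumption \ref{as:bdd}.

The exponent $2/(2+s)$ in \eqref{eq:smooth} was obtained for elasticnet-MKL under incoherence in \cite{SS}.
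It is faster than the minimax rate of the norm ball, so it requires the pointwise form \eqref{eq:oracle} with $z\ne0$.

\subsection{Inhomogeneous Settings and Optimal Regularization Strategy}

Let the $s_m$ be arbitrary, $\sigma=1$ and $a_m=\|\fstar_m\|_{\calH_m}>0$.
After bounding $A(\lambda)$ by $\lambda\|a\|_\psi^2$ and optimizing $\lambda$, the bound depends on $\psi$ only through $\|a\|_\psi\|r\|_{\psi^*}$.
This product is at least $\sum_ma_mr_m$, with equality for the weighted $\ell_1$-norm with weights $r_m$.
Hence a weighted $\ell_1$-norm minimizes the bound among all mixed norms, and each weight solves a single kernel tuning problem.
The weights $r_m=n^{-\frac1{1+s_m}}a_m^{-\frac{1-s_m}{1+s_m}}$ give the order
\[
\sum_{m=1}^Mn^{-\frac1{1+s_m}}a_m^{\frac{2s_m}{1+s_m}},
\]
which is the sum of the single kernel rates, under any correlation.
Like the optimal $\lambda$ above, these weights depend on the norms of the truth.

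\section{Minimax Lower Bound}
\label{sec:minimax}

Local complexity can greatly exceed the minimax risk of a single class, so one may ask whether a smaller quantity should be added up.
We show that this is impossible once there are enough components.

For a nonempty closed convex set $F\subset\Real^d$, put $D(F)=2\Phi_0(\iota_F)\in[0,d]$.
Linear isometries $U_m:\Real^d\to\Real^n$ preserve the geometry of each class and allow arbitrary correlation between the classes.
For kernels, they range over all Gram matrices with prescribed spectra.
Let $\mathfrak M(S)=\inf_{\fhat}\sup_{\fstar\in S}\EE|\fhat-\fstar|^2$ be the minimax risk for the observation $y=\fstar+g$.

\begin{Theorem}\label{th:minimax}
There is a universal constant $c_0>0$ with the following property.
If $F_1,\dots,F_M\subset\Real^d$ are nonempty closed convex sets with $\sum_mD(F_m)\ge d$, then
\[
c_0\sum_mD(F_m)\le\sup_{n,\,U_1,\dots,U_M}\mathfrak M\Big(\sum_mU_mF_m\Big)\le\sum_mD(F_m).
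\]
The least squares estimator satisfies the upper bound for every choice of the $U_m$.
\end{Theorem}
The proof is in Appendix \ref{ap:minimax}.
In particular, for every convex class $F$, the worst-case minimax risk per copy of $F$ is of order $D(F)$ as the number of copies grows.

As an example, let each $F_m$ be the ball of radius $d^{-1/4}$, so that $D(F_m)\asymp d^{1/4}$.
With orthogonal components the minimax risk is at most $Md^{-1/2}$.
Under the worst correlation it is of order $Md^{1/4}$ once $M\gtrsim d^{3/4}$.
Thus orthogonal designs, which maximize the complexity, need not maximize the minimax risk.
The example also shows that the condition $\sum_mD(F_m)\ge d$ has the right order.
The minimax risk never exceeds $M^2d^{-1/2}$, and this is $o(Md^{1/4})$ when $M=o(d^{3/4})$.

\section{Conclusion and Future Work}

We proved that correlation between the components never increases the complexity $\Phi_\beta$ of a convex additive estimator.
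This reduces the risk analysis to single-component quantities and one deterministic vector.
For MKL it gives fast rates with no incoherence, and for convex classes the resulting bound is minimax optimal under the worst correlation.

Two questions remain open.
Our bounds do not exploit the reduction in complexity that strong correlation can produce, so a version of \eqref{eq:main} with a remainder term would be useful.
We also do not know the worst-case minimax risk for general convex classes when $\sum_mD(F_m)$ is much smaller than $d$.

\appendix

\section{Basic Propositions}
\label{ap:basic}

Let $e_\Omega(y)=\inf_u\{\frac12|y-u|^2+\Omega(u)\}$ be the Moreau envelope. Then
\[
Z_\Omega(v,\xi)=\tfrac12|\xi|^2-e_\Omega(v+\xi).
\]
We use the following standard facts \cite{BC}.
Both $e_\Omega$ and $\frac12|\cdot|^2-e_\Omega$ are convex.
We have $e_\Omega^*=\Omega^*+\frac12|\cdot|^2$ and $(\Omega_1\ic\cdots\ic\Omega_M)^*=\sum_m\Omega_m^*$.
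A closed convex function is $\alpha$-strongly convex if and only if its conjugate has a $1/\alpha$-Lipschitz gradient.
The map $y\mapsto\fhat$ in \eqref{eq:est} is firmly nonexpansive.

\begin{Proposition}\label{pr:convex}
Let $\phi$ be convex, $\beta\in\Real$ and $t\ge0$. If the function $y\mapsto\calE_\beta[\phi(y+\sqrt t g)]$ is finite, it is convex.
The same statement holds with ``concave'' in both places.
\end{Proposition}
\begin{proof}
For $\beta=0$ this is clear, and for $\beta>0$ it is H\"older's inequality.
For $\beta<0$ it follows from Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}.
For concave $\phi$, use $\calE_\beta[\phi]=-\calE_{-\beta}[-\phi]$.
\end{proof}

\begin{Proposition}\label{pr:trace}
For $a>0$, the function $\calN_a$ is monotone and subadditive on positive semidefinite matrices.
\end{Proposition}
\begin{proof}
Matrix inversion reverses order. Hence $\calN_a(A)=\tr[I-a(A+aI)^{-1}]$ is monotone, and
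\[
\calN_a(A+A')=\tr A(A+A'+aI)^{-1}+\tr A'(A+A'+aI)^{-1}\le\calN_a(A)+\calN_a(A').\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{th:main}}
\label{ap:main}

Fix $\beta<1$. Put $T=1/(1-\beta)$ and $a(t)=1+\beta t$.
Then $a(T)=T$, and $a(t)\ge a_0:=\min(1,T)>0$ on $[0,T]$.
For a penalty $\Omega$ define
\[
w(t,y)=\calE_{-\beta}\big[e_\Omega(y+\sqrt t\,g)\big].
\]
For any $u_0$ in the domain of $\Omega$, we have $\inf\Omega\le e_\Omega(y)\le\frac12|y-u_0|^2+\Omega(u_0)$.
Since $-\beta T<1$, the function $w$ is finite and continuous on $[0,T]\times\Real^n$ and smooth for $t>0$.
The function $e^{-\beta w}$ (or $w$ itself if $\beta=0$) solves the heat equation. Thus
\begin{equation}
\partial_tw=\tfrac12\tr\nabla^2w-\tfrac\beta2|\nabla w|^2 .
\label{eq:hjb}
\end{equation}
Absorbing the factor $e^{\beta|g|^2/2}$ into the Gaussian density gives
$\EE e^{\beta Z_\Omega(v,g)}=T^{n/2}\,\EE e^{-\beta e_\Omega(v+\sqrt Tg)}$.
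Therefore
\begin{equation}
\calE_\beta[Z_\Omega(v,g)]=\frac n2\int_0^T\frac{dt}{a(t)}-w(T,v),
\label{eq:Zw}
\end{equation}
and this also holds for $\beta=0$.
By Proposition \ref{pr:convex}, the right side is concave in $v$.
If $\Omega$ is even, it is also even in $v$, and hence maximal at $v=0$.

Call $\Omega$ \emph{regular} if $\Omega^*$ is finite and has a Lipschitz gradient.

\begin{Lemma}\label{lem:flow}
For regular $\Omega$, define
\[
H(t,z)=w(t,\cdot)^*(z)-\frac{a(t)}2|z|^2+\frac n2\int_0^t\frac{ds}{a(s)} .
\]
Then $H(0,\cdot)=\Omega^*$ and $H(T,0)=\Phi_\beta(\Omega)$.
For $t\in(0,T]$, the function $H$ is smooth and convex in $z$, and
\begin{equation}
\partial_tH=\frac1{2a(t)}\,\calN_{a(t)}(\nabla^2H),
\qquad
0\le H(t,z)-\Omega^*(z)\le\frac{nt}{2a_0}.
\label{eq:pde}
\end{equation}
\end{Lemma}
\begin{proof}
The two identities follow from $e_\Omega^*=\Omega^*+\frac12|\cdot|^2$ and from \eqref{eq:Zw}.

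We next bound the Hessian of $w$.
Let $\nabla\Omega^*$ be $\Lambda$-Lipschitz, and put $\phi_b=e_\Omega-|\cdot|^2/(2b)$.
Then $\phi_1$ is concave and $\phi_{1+\Lambda}$ is convex.
For $b\ge1$ and $\theta=b/(b+\beta t)>0$, completing the square in the Gaussian integral gives
\[
w(t,y)=\frac{|y|^2}{2(b+\beta t)}+\calE_{-\beta}\big[\phi_b(\theta y+\sqrt{\theta t}\,g)\big]+(\text{a term independent of }y).
\]
Applying Proposition \ref{pr:convex} with $b=1+\Lambda$ and with $b=1$, we obtain
\begin{equation}
\frac1{a(t)+\Lambda}\,I\preceq\nabla^2w(t,y)\preceq\frac1{a(t)}\,I .
\label{eq:hess}
\end{equation}

Hence $y\mapsto z=\nabla w(t,y)$ is a diffeomorphism of $\Real^n$.
By the implicit function theorem, the conjugate $w^*$ is smooth in $(t,z)$ for $t>0$.
At corresponding points, $\nabla^2w^*=(\nabla^2w)^{-1}$ and $\partial_tw^*=-\partial_tw$.
So $\nabla^2H=(\nabla^2w)^{-1}-aI\succeq0$ by \eqref{eq:hess}.
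By \eqref{eq:hjb},
\[
\partial_tH=-\frac12\tr(aI+\nabla^2H)^{-1}+\frac\beta2|z|^2-\frac\beta2|z|^2+\frac n{2a}=\frac1{2a}\calN_a(\nabla^2H).
\]

As $t\downarrow0$, the convex functions $w(t,\cdot)$ converge locally uniformly to the strongly convex function $e_\Omega$.
Hence $H(t,z)\to H(0,z)$ for each $z$.
Integrating $0\le\partial_tH\le n/(2a_0)$ gives the second part of \eqref{eq:pde}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $\Omega=\Omega_1\ic\cdots\ic\Omega_M$.

\emph{Step 1.}
Suppose all $\Omega_m$ are regular. Then so is $\Omega$, since $\Omega^*=\sum_m\Omega_m^*$.
Let $H$ and $H_m$ be the functions of Lemma \ref{lem:flow} for $\Omega$ and $\Omega_m$.
By \eqref{eq:pde}, the difference $G=H-\sum_mH_m$ is continuous and bounded on $[0,T]\times\Real^n$, and $G(0,\cdot)=0$.
So for $\delta>0$ the function
\[
G(t,z)-\frac\delta2|z|^2-\frac{n\delta}{a_0^2}\,t
\]
attains its maximum on $[0,T]\times\Real^n$.

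Suppose the maximum is attained at a point with $t>0$. At that point,
\[
\partial_tG\ge n\delta/a_0^2
\qquad\text{and}\qquad
\nabla^2H\preceq\sum_m\nabla^2H_m+\delta I .
\]
All these Hessians are positive semidefinite. Proposition \ref{pr:trace} and \eqref{eq:pde} therefore give
\[
\partial_tG=\frac1{2a}\Big\{\calN_a(\nabla^2H)-\sum_m\calN_a(\nabla^2H_m)\Big\}\le\frac{\calN_a(\delta I)}{2a}\le\frac{n\delta}{2a_0^2},
\]
a contradiction.
Hence the maximum is attained at $t=0$ and equals zero.
It follows that $G(T,0)\le n\delta T/a_0^2$.
Letting $\delta\to0$ proves \eqref{eq:main}.

\emph{Step 2.}
For general penalties and $0<\delta\le1$, put $\Omega_{m,\delta}=\Omega_m+\frac\delta2|\cdot|^2$.
These penalties are regular, and $\Phi_\beta(\Omega_{m,\delta})\le\Phi_\beta(\Omega_m)$.
Let $Z_\delta$ be the function in \eqref{eq:Phi} for their infimal convolution.
Exchanging two suprema shows that $Z_\delta(v,g)\uparrow Z_\Omega(v,g)$ as $\delta\downarrow0$.
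All these variables lie between a fixed affine function of $g$ and $\frac12|g|^2-\inf\Omega$.
Since $\beta<1$, dominated convergence and Step 1 give
\[
\calE_\beta[Z_\Omega(v,g)]=\lim_{\delta\to0}\calE_\beta[Z_\delta(v,g)]\le\sum_m\Phi_\beta(\Omega_m)
\]
for every $v$.

\emph{Step 3.}
Suppose the domains lie in orthogonal subspaces with projections $P_m$, and put $v_0=v-\sum_mP_mv$. Then
\[
Z_\Omega(v,g)=\sum_mZ_{\Omega_m}(P_mv,P_mg)-\ip g{v_0}-\tfrac12|v_0|^2 .
\]
The terms are independent, so their values of $\calE_\beta$ add.
The part involving $v_0$ contributes $-(1-\beta)|v_0|^2/2$, so $v_0=0$ is optimal.
The same computation for one penalty shows that $\Phi_\beta(\Omega_m)$ can be evaluated inside its own subspace.
Maximizing over each $P_mv$ gives equality in \eqref{eq:main}.
\end{proof}

\section{Proofs of Theorem \ref{th:oracle} and Corollary \ref{cor:kappa}}
\label{ap:oracle}

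\begin{proof}[Proof of Theorem \ref{th:oracle}]
Let $\bar\Omega\le\Omega$ be the closure of $\Omega$.
Optimality of $\fhat$ gives $\ip{y-\fhat}{f-\fhat}\le\bar\Omega(f)-\bar\Omega(\fhat)$.
We also have $2\ip{\fhat-\fstar}{\fhat-f}=|\fhat-\fstar|^2+|\fhat-f|^2-|f-\fstar|^2$.
Together these give the standard basic inequality
\begin{equation}
|\fhat-\fstar|^2\le|f-\fstar|^2+2\bar\Omega(f)+2Z_\Omega(f,\epsilon).
\label{eq:basic}
\end{equation}
Put $\Omega_0=\Omega_1\ic\cdots\ic\Omega_M$. Its tilt is $\Omega_0^z=\Omega_1^z\ic\cdots\ic\Omega_M^z$.
Expanding the square in \eqref{eq:Phi} gives
\begin{equation}
Z_{\Omega_0}(f,\xi)=Z_{\Omega_0^z}(f-z,\xi)-\ip\xi z+\tfrac12|z|^2-\ip zf+\sum_m\Omega_m^*(z).
\label{eq:tilt}
\end{equation}
The function $Z$ is convex in $\xi$.
For $0\le\beta<1$ and all $v$, Assumption \ref{as:noise} and Theorem \ref{th:main} therefore give
\begin{equation}
\calE_\beta[Z_{\Omega_0^z}(v,\epsilon)]\le\Phi_\beta(\Omega_0^z)\le\sum_m\Phi_\beta(\Omega_m^z).
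\label{eq:dom}
\end{equation}
Since $Z_\Omega\le Z_{\Omega_0}$ and $\EE\epsilon=0$, part (a) follows from \eqref{eq:basic}, \eqref{eq:tilt} and \eqref{eq:dom} with $\beta=0$.

In part (b), $z$ is a subgradient of $\bar\Omega$ at $\bar f$.
So all $\Omega_m^*(z)$ are finite, and the closure of $\Omega_0^z$ vanishes at $\bar f$.
Moreover, $\fhat$ is the estimator for the penalty $\Omega_0^z$ and the data $y-z=\bar f+\epsilon$.
Applying \eqref{eq:basic} to that problem with $f=\bar f$ gives $|\fhat-\bar f|^2\le2Z_{\Omega_0^z}(\bar f,\epsilon)$.
Both claims now follow from \eqref{eq:dom}, the second by Markov's inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:kappa}]
For $\kappa=0$, take $z=0$ and $f=\fstar$ in \eqref{eq:oracle}.
For $\kappa>0$, let $S:\bigoplus_m\calV_m\to\Real^n$ be the summation map, so that $S^\top S\succeq\kappa I$.
Given $z_m\in\calV_m$, put $z=S(S^\top S)^{-1}(z_m)_m$.
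Its projection onto $\calV_m$ is $z_m$, so $\Omega_m^z=\Omega_m^{z_m}$.
Also $|z|^2\le\sum_m|z_m|^2/\kappa$.
Now apply \eqref{eq:oracle} with $f=\fstar$, using $\Omega(\fstar)\le\sum_m\Omega_m(\fstar_m)$.

We also verify the remark on $\kappa=1$.
By \eqref{eq:tilt} for one component, the $m$-th summand is at least $2\Omega_m(\fstar_m)+2\EE Z_{\Omega_m}(\fstar_m,g)$.
For the reverse inequality, put $w=\EE e_{\Omega_m}(\cdot+g)$ and $z=\nabla w(\fstar_m)\in\calV_m$.
Since $w\le e_{\Omega_m}+n/2$, we have $\Omega_m^*(z)\le w^*(z)+n/2<\infty$.
By \eqref{eq:tilt}, $\EE Z_{\Omega_m^z}(f-z,g)$ equals $\ip zf-w(f)$ plus a constant.
It is therefore maximal at $f=\fstar_m$, which gives equality.
\end{proof}

\section{Proof of Theorem \ref{th:mkl}}
\label{ap:mkl}

The problem \eqref{eq:mkl} is equivariant under scaling of $y$, so we take $\sigma=1$.
The conjugate of the penalty $b\|\cdot\|_{\calH_m}$ is $\iota_{C_m(b)}$, where $C_m(b)=\{z\mid z^\top K_mz\le b^2\}$.
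The penalty is even, so its degrees of freedom at $z=0$ are
\[
N_m(b):=\EE_g\dist(g,C_m(b))^2 .
\]

\begin{Lemma}\label{lem:single}
Under Assumption \ref{as:spec}, with $u=nr^2>0$, we have $\EE N_m(nr)\le C\,u^{-\frac{s_m}{1-s_m}}e^{-u/5}$.
\end{Lemma}
\begin{proof}
We drop the index $m$ and put $b=nr$ and $X=\dist(g,C(b))$.

\emph{Step 1: $u\ge5$.}
Fix the inputs. Since $\tr K\le n$, convexity gives $\EE e^{g^\top Kg/(4n)}\le\EE e^{g_1^2/4}=\sqrt2$.
So $q:=P(X>0)\le\sqrt2e^{-u/4}\le1/2$.
The Gaussian Poincar\'e inequality gives $\Var X\le q$, and Cauchy--Schwarz gives $(\EE X)^2\le q\,\EE X^2$.
Hence $\EE X^2\le q/(1-q)\le3e^{-u/4}$, which implies the claim.

\emph{Step 2: $u<5$.}
Put $S_\tau=K(K+\tau I)^{-1}$ and $Q(\tau)=g^\top S_\tau g$.
Since $2b\|f\|_\calH=\inf_{\tau>0}\{\tau\|f\|_\calH^2+b^2/\tau\}$,
\[
X^2=\sup_f\{2\ip gf-|f|^2-2b\|f\|_\calH\}=\sup_{\tau>0}\{Q(\tau)-b^2/\tau\}.
\]
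We have $\tr S_\tau=\calN_\tau(\Sigma)$ for the operator $\Sigma=\sum_ik(x_i,\cdot)\otimes k(x_i,\cdot)$ on $\calH$.
Compute this trace in an eigenbasis of $\EE\Sigma$ and apply Jensen's inequality to the concave function $x/(x+\tau)$. This gives
\[
\EE Q(\tau)\le\sum_\ell\frac{n\mu_\ell}{n\mu_\ell+\tau}\le c_1(n/\tau)^s,\qquad c_1=\frac{c^s}{1-s}.
\]

Let $\Sigma_{-i}$ be $\Sigma$ with the $i$-th term removed.
Since $\tr\Sigma_{-i}(\Sigma+\tau I)^{-1}\le\calN_\tau(\Sigma_{-i})$, we have
$0\le\calN_\tau(\Sigma)-\calN_\tau(\Sigma_{-i})\le(S_\tau)_{ii}\le1$.
For random design, the Efron--Stein inequality then gives $\Var(\tr S_\tau)\le\EE\tr S_\tau$.
For either design,
\[
\Var Q(\tau)=2\EE\tr S_\tau^2+\Var(\tr S_\tau)\le3\EE Q(\tau).
\]

Choose $\tau_0$ so that $b^2/\tau_0=4\bar N$, where $\bar N=c_1(n/\tau_0)^s$.
Then $\bar N=c_1(4c_1/u)^{s/(1-s)}$.
Since $Q$ is nonincreasing, a dyadic partition of $(0,\tau_0]$ gives
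\[
X^2\le Q(\tau_0)+\sum_{j\ge1}\big(Q(2^{-j}\tau_0)-2^{j+1}\bar N\big)_+ .
\]
The variable $Q(2^{-j}\tau_0)$ has mean at most $2^{js}\bar N\le2^j\bar N$ and variance at most $3\cdot2^{js}\bar N$.
Apply $(x-t)_+\le x^2/(4t)$ to its centered version with $t=2^j\bar N$.
The $j$-th term then has mean at most $2^{-j(1-s)}$.
Thus $\EE X^2\le\bar N+\sum_j2^{-j(1-s)}$, which implies the claim for $u<5$.
\end{proof}

For $b\in(0,\infty)^M$, duality of the norms gives
\begin{equation}
\frac{n\lambda}2\|f\|_\psi^2+\frac{\|b\|_{\psi^*}^2}{2n\lambda}\ \ge\ \|b\|_{\psi^*}\|f\|_\psi\ \ge\ \sum_mb_m\|f_m\|_{\calH_m}.
\label{eq:minor}
\end{equation}
Let $\Omega$ be the penalty induced by the left side, and let $\Omega_m=b_m\|\cdot\|_{\calH_m}$.
The estimator for $\Omega$ is that of \eqref{eq:mkl}.
By \eqref{eq:minor}, Theorem \ref{th:oracle}(a) applies conditionally on the inputs.

\begin{proof}[Proof of (i)]
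Take $z=0$ and $b=nr$. Then \eqref{eq:oracle} reads
\[
\EE_\epsilon\|\fhat-\fstar\|_n^2\le\|f-\fstar\|_n^2+\lambda\|f\|_\psi^2+\frac{\|r\|_{\psi^*}^2}\lambda+\frac1n\sum_mN_m(nr_m).
\]
Average over the inputs, apply Lemma \ref{lem:single}, and optimize over $f$ and $r$.
\end{proof}

\begin{proof}[Proof of (ii)]
We use the leave-one-out identity of Craven and Wahba \cite{CW}.
Draw a further pair $(x_{n+1},y_{n+1})$.
Let $\tilde f$ be the estimator on all $n+1$ pairs with parameter $\lambda'=n\lambda/(n+1)$, so that the unnormalized penalty is unchanged.
Let $\varphi(t)$ be its fitted value at $x_{n+1}$ when the last label is $t$.
By firm nonexpansiveness, $\varphi$ is nondecreasing and $1$-Lipschitz.

Put $t_0=\fhat(x_{n+1})$.
When the last label is $t_0$, the function $\fhat$ also minimizes the enlarged objective, so $\varphi(t_0)=t_0$.
Hence $\varphi(t)$ always lies between $t$ and $t_0$.

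Put $t^*=\fstar(x_{n+1})$, and suppose $t_0\ge t^*$. Then $0\le[t_0]_B-t^*\le\min(t_0-t^*,2B)$.
On the event $\epsilon_{n+1}\ge0$,
\[
\varphi(y_{n+1})-t^*\ge\min(\epsilon_{n+1},t_0-t^*)\ge([t_0]_B-t^*)\min\Big(\frac{\epsilon_{n+1}}{2B},1\Big).
\]
The case $t_0\le t^*$ is symmetric.
By Assumption \ref{as:bdd} and exchangeability,
\[
\nu\,\EE\|[\fhat]_B-\fstar\|^2_{L_2(\Pi)}\le\EE(\tilde f(x_{n+1})-t^*)^2=\EE\|\tilde f-\fstar\|_{n+1}^2 .
\]
Convex order is preserved under independent products, so Assumption \ref{as:noise} holds for $n+1$ pairs.
Apply (i) to $\tilde f$, using $\lambda/2\le\lambda'\le\lambda$ and the fact that the second term in $V$ decreases with $n$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $p^*\ge2$ be the conjugate exponent of $p$. Take $f=\fstar$ and
\[
z=\lambda R\eta,\qquad b_m^2=z^\top K_mz+n^2r_m^2 .
\]
The condition on $\eta$ gives $\ip z\fstar=n\lambda R^2$ and $\|(\sqrt{z^\top K_mz})_m\|_{p^*}\le n\lambda R$.
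By the triangle inequality in $\ell_{p^*/2}$, we get $\|b\|_{p^*}^2\le n^2\lambda^2R^2+n^2\|r\|_{p^*}^2$.
Also $\Omega_m^*(z)=0$, because $z\in C_m(b_m)$. Therefore
\[
|z|^2+2\{\Omega(\fstar)-\ip z\fstar\}\le n\lambda^2R^2\|\eta\|_n^2+n\|r\|_{p^*}^2/\lambda .
\]

It remains to bound $D_m(z)$.
Put $\zeta=\sum_iz_ik_m(x_i,\cdot)$, so that $\|\zeta\|_{\calH_m}^2=z^\top K_mz$.
For $h\in\calH_m$, let $h_\perp$ be its component orthogonal to $\zeta$.
Cauchy--Schwarz gives $\ip\zeta h_{\calH_m}+nr_m\|h_\perp\|_{\calH_m}\le b_m\|h\|_{\calH_m}$.
Hence
\[
\Omega_m^z\ \ge\ \iota_{\mathrm{span}(K_mz)}\ic\big(nr_m\|\cdot\|_{\calH_m}\big).
\]
Theorem \ref{th:main} now gives $D_m(z)\le1+N_m(nr_m)$.
Substituting into \eqref{eq:oracle} and applying Lemma \ref{lem:single} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:minimax} (minimax learning rate)}
\label{ap:minimax}

By Step 3 of Appendix \ref{ap:main}, $D(U_mF_m)=D(F_m)$.
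The upper bound is then \eqref{eq:oracle} with $f=\fstar$ and $z=0$.
For the lower bound we average random rotations, an idea taken from \cite{BLM}.

\begin{Lemma}\label{lem:width}
Let $D=D(F)>0$. Some translate of $F$ contains a compact convex set $F'\ni0$ with
$\sup_{u\in F'}|u|^2\le D$ and $\EE\sup_{u\in F'}\ip gu=D/7$.
\end{Lemma}
\begin{proof}
Choose $v$ with $2\EE Z_{\iota_F}(v,g)\ge D/2$.
Let $Y$ be the projection of $v+g$ onto $F$, and put $X=Y-\EE Y$.
Then $\EE Y\in F$ and $\EE[2\ip gX-|X|^2]\ge D/2$.

Let $F'$ be the intersection of $F-\EE Y$ with the ball of radius $\sqrt D$.
Let $h\ge0$ be its support function, and put $\gamma=\EE h(g)$.
By convexity, $\ip gX\le h(g)(1+|X|/\sqrt D)$. Hence
\[
D/2\le2\gamma+\EE h(g)^2/D .
\]
Every $u\in F'$ satisfies $\gamma\ge\EE\ip gu_+=|u|/\sqrt{2\pi}$.
So $h$ is $\sqrt{2\pi}\gamma$-Lipschitz, and the Poincar\'e inequality gives $\EE h(g)^2\le(1+2\pi)\gamma^2\le8\gamma^2$.
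Thus $1/2\le2\gamma/D+8(\gamma/D)^2$, which forces $\gamma\ge D/7$.
Shrinking $F'$ toward $0$ gives equality.
\end{proof}

\emph{Step 1.}
First suppose that $\bar D:=\sum_mD(F_m)\in[d,2d]$.
Take $F'_m$ from Lemma \ref{lem:width}, with $F_m'=\{0\}$ if $D(F_m)=0$.
For a unit vector $\vartheta$, let $u_m(\vartheta)$ be a measurable maximizer of $\ip\vartheta\cdot$ over $F_m'$.
For $U_1,\dots,U_M\in O(d)$, define
\[
X=\sum_mU_m\,u_m(U_m^\top\vartheta),\qquad\vartheta=g/|g| .
\]
For every choice of the $U_m$, we have $\EE\ip gX=\bar D/7$.

Now let the $U_m$ be independent and Haar distributed.
Given $\vartheta$, the summands are independent, and the $m$-th has squared norm at most $D(F_m)$.
Its mean is invariant under the stabilizer of $\vartheta$, so it equals $\vartheta\,D(F_m)/(7\EE|g|)$.
Since $(\EE|g|)^2\ge2d/\pi$,
\[
\EE|X|^2\le\bar D+\frac{\pi\bar D^2}{98d}\le\frac87\bar D .
\]
Fix $U_1,\dots,U_M$ for which this bound holds with the expectation over $g$ alone.

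\emph{Step 2.}
The vector $X/16$ lies in a fixed translate of $\sum_mU_mF_m$. We use its law as a prior.
Let $y=X/16+g'$ with an independent standard Gaussian $g'$, and put $\hat X=\EE[X\mid y]$.
The relative entropy of any law with respect to $N(0,I)$ is at least half the squared norm of its mean.
The mutual information $I(g;y)$ therefore satisfies
\[
\EE\big|\EE[g\mid y]\big|^2\le2I(g;y)\le\EE|X|^2/16^2 .
\]
By Cauchy--Schwarz, $\EE\ip g{\hat X}\le\EE|X|^2/16\le\bar D/14$. Hence
\[
\bar D/14\le\EE\ip g{X-\hat X}\le\big(d\,\EE|X-\hat X|^2\big)^{1/2}.
\]
The Bayes risk $\EE|X-\hat X|^2/16^2$ is thus at least $d/224^2$.

\emph{Step 3.}
In general, since $D(F_m)\le d$, we can greedily form $J\ge1$ disjoint groups of indices whose sums of $D(F_m)$ lie in $[d,2d]$, leaving a remainder with sum less than $d$.
Then $\sum_mD(F_m)\le3Jd$.
Place the groups and the remainder in orthogonal copies of $\Real^d$.
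Use the prior of Step 2 independently in each group, and a fixed point for the remainder.
The Bayes risks add, so the minimax risk is at least $Jd/224^2$.
This proves the theorem with $c_0=1/(3\cdot224^2)$.
\qed

\end{document}
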